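\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hg}{\widehat\gamma_n}
\newcommand{\hs}{\widehat\sigma_n^2}
\newcommand{\hth}{\widehat\theta_n}
\newcommand{\tolaw}{\xrightarrow[n\to\infty]{\mathcal L}}

\title{A short proof of the asymptotic normality of the quasi-maximum likelihood estimator for long-memory linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the central limit theorem of Bardet and Tchabo MBienkeu for the Gaussian quasi-maximum likelihood (QML) estimator of a long-memory linear process. We first control the effect of the unobserved past through the norm of one triangular matrix, with no computation of fourth-order moments. We then deduce the theorem from the least-squares inequality. The proof also shows that a finite variance suffices for the parameters of the filter. A short proof of almost sure consistency is included.
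\end{abstract}

\noindent\textbf{Keywords:} Long memory, Linear process, Conditional sum of squares, Central limit theorem

\section{Introduction}

The asymptotic theory of parametric estimation under long memory began in the frequency domain. Whittle's estimator was shown to be asymptotically normal by Fox and Taqqu (1986, see \cite{FT}) for Gaussian series, and by Giraitis and Surgailis (1990, see \cite{GS}) for linear ones. Dahlhaus (1989, see \cite{Da}) treated the exact Gaussian likelihood.

The natural time-domain competitor is the Gaussian QML estimator, also called the conditional-sum-of-squares estimator. It uses the AR$(\infty)$ equation of the process, with the unobserved values $X_0,X_{-1},\dots$ set to zero. This adds an error $R_t$ to the $t$-th residual. Robinson (2006, see \cite{R06}) explained why this error is the main obstacle to a central limit theorem. Its contribution to the score has to be $o_P(\sqrt n)$, but $\E[R_t^2]$ decays only like $1/t$, so the Cauchy--Schwarz inequality just fails.

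The closest earlier works overcome this obstacle with fourth moments. For fractional models, \cite{R06} uses a mean-square bound for the critical term, taken from Robinson (2005, see \cite[Lemma 16]{R05}). Boubacar Ma\"inassara \textit{et al.} (2021, see \cite{BES}) treat FARIMA processes with dependent noise, under mixing conditions and moments of order greater than four. The theorem for general long-memory linear processes is due to Bardet and Tchabo MBienkeu (2024, see \cite[Theorem 3.2]{BT}). They link the autoregressive and moving-average coefficients by a Tauberian theorem. They then expand the mean square of the error in the score, uniformly in the parameter, and bound the resulting multiple sums with four lemmas.

We prove their theorem without such an expansion. Write $X$, $e$ and $R$ for the vectors in $\R^n$ of observations, innovations and truncation errors. The key observation is that
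\[
X=T(e+R),
\]
where $R$ is independent of $e$, and $T$ is a deterministic triangular matrix whose norm is at most about $n^d$, $d$ being the memory parameter. Since $\E|R|^2$ grows more slowly than any power of $n$, the scalar product of $R$ with any shift of $X$ is at most about $n^d$ in $L^1$. This is much cruder than Robinson's logarithmic bound, but it suffices because $d<1/2$. The estimate is needed only at the true parameter. The rest of the proof uses neither a uniform law of large numbers nor a separate consistency theorem.

The individual tools are classical. Separating the contribution of the initial values is usual for fractional models (see Johansen and Nielsen, 2016, \cite{JN}), and the reduction of the score to a martingale follows the scheme of \cite{R06,BT}. The least-squares inequality is standard in nonlinear regression (see Wu, 1981, \cite{Wu}). Deriving consistency from sample autocovariances is in the spirit of Hannan (1973, see \cite{Ha}). The differentiation of a generating function in Proposition \ref{prop1} is a device from renewal theory (see for instance \cite{Na}).

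Section \ref{sec2} describes the processes and states the key estimate. Section \ref{sec3} defines the estimator and states the limit theorems. Section \ref{sec4} concludes, and the proofs are gathered in Section \ref{sec5}.

\section{Long-memory linear processes and their unobserved past}\label{sec2}

Let $(\varepsilon_t)_{t\in\Z}$ be independent and identically distributed, with mean $0$ and variance $1$. Let $\sigma^*>0$ and $e_t=\sigma^*\varepsilon_t$. We consider a causal linear process
\begin{equation}\label{MA}
X_t=\sum_{i\ge0}a_i\,e_{t-i},\qquad\text{where }\sum_{i\ge 0}a_i^2<\infty\text{ and }a_i\ge0\text{ for all large }i,
\end{equation}
which satisfies the long-memory AR$(\infty)$ equation
\begin{equation}\label{AR}
X_t=e_t+\sum_{k\ge1}u_k\,X_{t-k},\qquad\text{where }u_k=L(k)\,k^{-1-d}\text{ and }\sum_{k\ge1}u_k=1 .
\end{equation}
Here $0<d<1/2$ and $L$ is slowly varying. We use only one consequence of slow variation: for each $\delta>0$, $k^{-\delta}\le L(k)\le k^{\delta}$ for all large $k$. Finitely many $u_k$ may be negative. We write $r_X(k)=\E[X_0X_k]$.

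Inserting \eqref{MA} into \eqref{AR} and comparing coefficients gives $a_0=1$ and $a_i=\sum_{k=1}^iu_ka_{i-k}$ for $i\geq 1$. With $A(z)=\sum_{i\ge0}a_iz^i$ and $U(z)=\sum_{k\ge1}u_kz^k$, this reads
\begin{equation}\label{inv}
A(z)\,\big(1-U(z)\big)=1\qquad\text{for }|z|<1 .
\end{equation}

\begin{Rem}\label{rem1}
In \cite{BT}, a long-memory linear process is one for which $a_i$ is $i^{d-1}$ times a positive slowly varying function, so \eqref{MA} holds. If one starts instead from a causal linear solution of \eqref{AR} with $L$ positive, the recursion above gives $a_i\ge0$, and \eqref{MA} holds again. We do not use the correspondence between the two descriptions stated in \cite[Proposition 2.1 and Remark 2.1]{BT}. The following weak substitute is enough.
\end{Rem}

\begin{prop}\label{prop1}
If $1/(1-d)<q\le2$, then $\sum_{i\ge 0}|a_i|^q<\infty$.
\end{prop}

The sign condition in \eqref{MA} serves only to prove this proposition. A reader who assumes $|a_i|=O(i^{d-1+\delta})$ for every $\delta>0$, as in \cite[(3.3)]{BT}, can drop that condition and skip the proof.

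Now fix a sample size $n$. On $\R^n$, let $\ip{\cdot}{\cdot}$ and $|\cdot|$ be the Euclidean scalar product and norm, and let $\|\cdot\|$ be the operator norm. The shift $B(x_1,\dots,x_n)=(0,x_1,\dots,x_{n-1})$ satisfies $\|B\|\le1$ and $B^n=0$. Put
\[
R_t=\sum_{k\ge t}u_k\,X_{t-k},\qquad X=(X_t)_{1\le t\le n},\quad e=(e_t)_{1\le t\le n},\quad R=(R_t)_{1\le t\le n}.
\]
The vector $R$ is a function of $(\varepsilon_t)_{t\le0}$, so \emph{$R$ is independent of $e$}. By \eqref{AR} and \eqref{inv},
\begin{equation}\label{key}
X-U(B)X=e+R,\qquad\text{that is,}\qquad X=A(B)\,(e+R).
\end{equation}

\begin{prop}\label{prop2}
As $n\to\infty$,
\[
\E|R|^2=o(\sqrt n)\qquad\text{and}\qquad\sup_{k\ge0}\,\E\big|\ip{R}{B^kX}\big|=o(\sqrt n).
\]
\end{prop}

\section{Limit theorems for the Gaussian QML estimator}\label{sec3}

\subsection{The model and the estimator}

The model is that of \cite{BT}. The parameter $\theta=(\gamma,\sigma^2)$ ranges over a compact set $\Theta\subset\R^{p-1}\times(0,\infty)$. For each $\theta\in\Theta$ we are given coefficients, depending on $\gamma$ only, such that
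\[
u_k(\gamma)=L_\theta(k)\,k^{-1-d(\theta)},\qquad\sum_{k\ge1}u_k(\gamma)=1,\qquad 0<d(\theta)<1/2,
\]
with $L_\theta$ slowly varying. The true value $\theta^*=(\gamma^*,\sigma^{*2})$ is interior to $\Theta$. The observed process satisfies \eqref{MA} and \eqref{AR} with $u_k=u_k(\gamma^*)$ and $d=d(\theta^*)$.

The QML estimator $\hth=(\hg,\hs)$ is any measurable minimizer over $\Theta$ of
\begin{equation}\label{crit}
\log\sigma^2+\frac{Q_n(\gamma)}{\sigma^2},\qquad\text{where}\quad Q_n(\gamma)=\frac1n\sum_{t=1}^n\Big(X_t-\sum_{k=1}^{t-1}u_k(\gamma)X_{t-k}\Big)^2 .
\end{equation}

\subsection{Consistency and central limit theorem}

The next two assumptions are also those of \cite{BT}.

\begin{itemize}
\item[\textbf{(I)}] Each $u_k(\cdot)$ is continuous. Two points of $\Theta$ with the same $\sigma^2$ and the same sequence $(u_k(\gamma))_{k\ge1}$ are equal.
\item[\textbf{(A)}] Each $u_k(\cdot)$ is of class $\mathcal C^2$. For every $\delta>0$ there is a constant $C_\delta$ such that
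\begin{equation}\label{A}
|u_k(\gamma)|+|\partial_\gamma u_k(\gamma)|+\|\partial_\gamma^2u_k(\gamma)\|\le C_\delta\,k^{-1-d(\theta)+\delta}\qquad(k\ge1,\ \theta\in\Theta).
\end{equation}
The vectors $v_k=\partial_\gamma u_k(\gamma^*)$, $k\ge1$, span $\R^{p-1}$.
\end{itemize}

\begin{theo}\label{th1}
Assume \textbf{(I)}. Suppose that the functions $L_\theta$ are positive or, more generally, that $\sum_k|u_k(\gamma)|$ converges uniformly on $\Theta$. Then $\hth\to\theta^*$ almost surely.
\end{theo}

\begin{Rem}
For positive $L_\theta$, uniform convergence follows from Dini's theorem, since the sum equals $1$. For signed coefficients it is not listed in \cite[Theorem 3.1]{BT}, but the proof given there uses more, namely that the tails decay polynomially, uniformly on $\Theta$. Neither this condition nor Theorem \ref{th1} is used for the main result, which follows.
\end{Rem}

\begin{theo}\label{th2}
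Assume \textbf{(I)} and \textbf{(A)}. Then the matrix
\[
M^*=\frac1{\sigma^{*2}}\sum_{k,\ell\ge1}v_k\,v_\ell^\top\,r_X(k-\ell)
\]
is positive definite, and $\sqrt n\,(\hg-\gamma^*)$ converges in law to $\mathcal N\big(0,(M^*)^{-1}\big)$. If moreover $\mu_4=\E[\varepsilon_0^4]<\infty$, then
\[
\sqrt n\,\big(\hth-\theta^*\big)\tolaw\mathcal N\left(0,\begin{pmatrix}(M^*)^{-1}&0\\0&\sigma^{*4}(\mu_4-1)\end{pmatrix}\right).
\]
\end{theo}

\begin{Rem}
This contains \cite[Theorem 3.2]{BT}, which also assumes that $\varepsilon_0$ has a density and that $\E[\varepsilon_0^3]=0$. As in that theorem, the process is centered. We do not need $\Theta$ to be a product set, nor $d(\cdot)$ to be continuous or bounded away from zero.
\end{Rem}

\section{Conclusion}\label{sec4}

The unobserved past does not affect the limit law of the QML estimator for two reasons. The truncation error is independent of the later innovations, and the moving-average filter restricted to the sample has norm well below $\sqrt n$. Both facts can be used with second moments only. The fourth moment enters just once, in the central limit theorem for $\sum_te_t^2$.

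\section{Proofs}\label{sec5}

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the running indices, and $\|\cdot\|_q$ is the norm of $\ell^q$. Besides the inequalities of H\"older, Minkowski and Markov, we use three classical results.
\begin{itemize}
\item \emph{Young's inequality:} $\|f*g\|_2\le\|f\|_s\|g\|_q$ if $s,q\ge1$ and $1/s+1/q=3/2$.
\item \emph{The ergodic theorem:} a sequence $\xi_t=F(\varepsilon_t,\varepsilon_{t-1},\dots)$ with $F$ measurable is stationary and ergodic. If $\xi_0$ is integrable, then $n^{-1}\sum_{t=1}^n\xi_t\to\E[\xi_0]$ almost surely.
\item \emph{The martingale central limit theorem} (\cite{Bi}, with the Cram\'er--Wold device): if $(\xi_t)$ is a stationary, ergodic, square-integrable sequence of vector martingale differences, then $n^{-1/2}\sum_{t=1}^n\xi_t$ converges in law to $\mathcal N(0,\E[\xi_0\xi_0^\top])$.
\end{itemize}

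\subsection{Proofs of the propositions and theorems}

\begin{proof}[Proof of Proposition \ref{prop1}]
Choose $\delta>0$ with $1/q+d+3\delta<1$. Let $N$ be a large integer and $z=2^{-1/N}$. In the sum $1-U(z)=\sum_ku_k(1-z^k)$, the finitely many negative terms are $O(1/N)$, while the terms with $N\le k<2N$ add up to at least $cN^{-d-\delta}$. Hence $A(z)\le CN^{d+\delta}$ by \eqref{inv}. As only finitely many $a_i$ are negative,
\[
\sum_{i\le N}|a_i|\le2A(z)+C\le CN^{d+\delta}.
\]
Differentiating \eqref{inv} gives $A'=U'A^2$, that is, $(ia_i)=(ku_k)*a*a$. The terms of index at most $N$ on the left involve only indices at most $N$ on the right. By Minkowski's inequality, and since $qd<1$,
\[
\frac N2\Big(\sum_{N/2<i\le N}|a_i|^q\Big)^{1/q}\le\Big(\sum_{k\le N}|ku_k|^q\Big)^{1/q}\Big(\sum_{i\le N}|a_i|\Big)^2\le CN^{1/q-d+\delta}\,N^{2d+2\delta}.
\]
The total exponent on the right is less than $1$. Divide by $N/2$, raise to the power $q$, and sum over $N=2^m$.
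\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Choose $\delta>0$ with $d+5\delta<1/2$, and set $1/q=1-d-\delta$ and $1/s=1/2+d+\delta$. Then $\|a\|_q<\infty$ by Proposition \ref{prop1}. The inequalities of H\"older and Young give
\begin{gather*}
\|A(B)\|\le\sum_{i<n}|a_i|\le n^{1-1/q}\|a\|_q\le Cn^{d+\delta},\\
\big(\E[R_t^2]\big)^{1/2}=\sigma^*\big\|(u_k\mathbf 1_{k\ge t})_k*a\big\|_2\le C\Big(\sum_{k\ge t}k^{-s(1+d-\delta)}\Big)^{1/s}\le Ct^{-1/2+2\delta}.
\end{gather*}
Therefore $\E|R|^2\le Cn^{4\delta}$. Let $T_k=B^kA(B)$, so that $\|T_k\|\le\|A(B)\|$. By \eqref{key},
\[
\ip{R}{B^kX}=\ip{T_k^\top R}{e}+\ip{R}{T_kR}.
\]
Since $R$ is independent of $e$, the first term has mean square $\sigma^{*2}\,\E|T_k^\top R|^2$. Hence
\[
\E\big|\ip{R}{B^kX}\big|\le\|A(B)\|\,\Big(\sigma^*\big(\E|R|^2\big)^{1/2}+\E|R|^2\Big)\le Cn^{d+5\delta}=o(\sqrt n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
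Apply Lemma \ref{lem}(i) below to the sequences $(1,-u_1(\gamma),-u_2(\gamma),\dots)$. Almost surely, $Q_n$ converges uniformly to the continuous function
\[
Q(\gamma)=\E\Big[\Big(X_0-\sum_{k\ge1}u_k(\gamma)X_{-k}\Big)^2\Big]=\sigma^{*2}+\E\Big[\Big(\sum_{k\ge1}\big(u_k(\gamma^*)-u_k(\gamma)\big)X_{-k}\Big)^2\Big].
\]
So the criterion \eqref{crit} converges uniformly to
\[
\log\sigma^2+Q(\gamma)/\sigma^2\ \ge\ \log\sigma^2+\sigma^{*2}/\sigma^2\ \ge\ \log\sigma^{*2}+1 .
\]
By Lemma \ref{lem}(ii), the first inequality is an equality only if $u_k(\gamma)=u_k(\gamma^*)$ for all $k$. The second is an equality only if $\sigma^2=\sigma^{*2}$. By \textbf{(I)}, $\theta^*$ is the only minimizer of the limit. Since $\Theta$ is compact, $\hth\to\theta^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By \eqref{A} at $\theta^*$, $\sum_k|v_k|<\infty$. The $v_k$ span $\R^{p-1}$, so Lemma \ref{lem}(ii) below, applied to $(x^\top v_k)_k$ for $x\ne0$, shows that $M^*$ is positive definite.

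Away from $\theta^*$ a crude bound is enough. Taking $\delta=1/12$, the left side of \eqref{A} is at most $w_k=C_{1/12}\,k^{-11/12}$ on $\Theta$, and $W=\sum_{k<n}w_k=O(n^{1/12})$. All sums over $k$ and $\ell$ start at $1$. Set
\[
h=\hg-\gamma^*,\qquad c_k=u_k(\hg)-u_k(\gamma^*),\qquad\Delta=\sum_{k<n}c_kB^kX,\qquad Y=e+R .
\]
Then $|c_k|\le2w_k$, and \eqref{key} gives $nQ_n(\gamma^*)=|Y|^2$ and $nQ_n(\hg)=|Y-\Delta|^2$.

\medskip\noindent\textbf{1. The least-squares inequality.}
For $0\le j<k$, the terms of $\ip{B^je}{B^kX}=\sum_{t=k+1}^ne_{t-j}X_{t-k}$ are martingale differences of variance $\sigma^{*2}r_X(0)$. Hence
\begin{equation}\label{orth}
\E\big|\ip{B^je}{B^kX}\big|\le C\sqrt n\qquad(0\le j<k).
\end{equation}
Also $\E[\ip{e}{R}^2]=\sigma^{*2}\E|R|^2$ by independence. With Proposition \ref{prop2}, these two facts give
\begin{equation}\label{Z}
Z:=\sum_{k<n}w_k\big|\ip{Y}{B^kX}\big|=O_P(n^{7/12})\qquad\text{and}\qquad|Y|^2=|e|^2+o_P(\sqrt n).
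\end{equation}
In particular $Q_n(\gamma^*)\to\sigma^{*2}$ in probability, so $(\gamma^*,Q_n(\gamma^*))\in\Theta$ with probability tending to one. On this event, the inequality $1+\log x\le x$ and the definition of $\hth$ yield
\begin{equation}\label{sand}
1+\log Q_n(\hg)\le\log\hs+Q_n(\hg)/\hs\le1+\log Q_n(\gamma^*).
\end{equation}
Thus $|Y-\Delta|^2\le|Y|^2$, which gives
\begin{equation}\label{LS}
|\Delta|^2\le2\ip{Y}{\Delta}\le4Z,\qquad\text{and so}\qquad|\Delta|/\sqrt n=O_P(n^{-5/24}).
\end{equation}
It follows that $Q_n(\hg)\to\sigma^{*2}$ in probability as well. By \eqref{sand}, the ratio $x_n=Q_n(\hg)/\hs$ satisfies $x_n-\log x_n\to1$ in probability. Hence $x_n\to1$ and $\hs\to\sigma^{*2}$ in probability.

\medskip\noindent\textbf{2. A first rate of convergence.}
Fix $K\ge1$. For $1\le j\le K$, \eqref{LS} and \eqref{orth} give
\[
\sum_{k\le K}\frac{\ip{B^je}{B^kX}}n\,c_k=\frac{\ip{B^je}{\Delta}}n-\sum_{K<k<n}\frac{\ip{B^je}{B^kX}}n\,c_k=O_P(n^{-5/24})+O_P(n^{-5/12}).
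\]
By the ergodic theorem, the matrix of this $K\times K$ system converges to $(\sigma^{*2}a_{j-k}\mathbf 1_{k\le j})_{j,k}$, which is triangular with diagonal entries $\sigma^{*2}$. Therefore $c_k=O_P(n^{-5/24})$ for every fixed $k$.

By \textbf{(I)}, the map $\theta\mapsto(\sigma^2,u_1(\gamma),u_2(\gamma),\dots)$ is injective and continuous for the product topology. As $\Theta$ is compact, its inverse is continuous, so $\hth\to\theta^*$ in probability. Choose $K$ such that $v_1,\dots,v_K$ span $\R^{p-1}$. Since $c_k=v_k^\top h+o(|h|)$, we have $|h|\le C\sum_{k\le K}|c_k|$ when $h$ is small. Thus
\begin{equation}\label{rate}
h=O_P(n^{-5/24}).
\end{equation}

\medskip\noindent\textbf{3. Linearization.}
With probability tending to one, $\hth$ lies in a fixed open ball centered at $\theta^*$ and contained in $\Theta$. The first-order conditions then read
\begin{equation}\label{FOC}
\hs=Q_n(\hg)\qquad\text{and}\qquad\sum_{k<n}\partial_\gamma u_k(\hg)\,\ip{Y-\Delta}{B^kX}=0,
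\end{equation}
and Taylor's formula gives
\[
|c_k|\le w_k|h|,\qquad|\partial_\gamma u_k(\hg)-v_k|\le w_k|h|,\qquad|c_k-v_k^\top h|\le w_k|h|^2 .
\]
From the first equation in \eqref{FOC}, together with \eqref{Z}, \eqref{LS} and \eqref{rate},
\[
0\le|Y|^2-n\hs=2\ip{Y}{\Delta}-|\Delta|^2\le2|h|Z=O_P(n^{3/8}).
\]
Using \eqref{Z} again, we obtain
\begin{equation}\label{linsig}
\sqrt n\,(\hs-\sigma^{*2})=\frac1{\sqrt n}\sum_{t=1}^n(e_t^2-\sigma^{*2})+o_P(1).
\end{equation}

In the second equation in \eqref{FOC}, replace $\partial_\gamma u_k(\hg)$ by $v_k$, and then replace each $c_\ell$ in $\Delta$ by $v_\ell^\top h$. The total error is at most $|h|\,(Z+2|h|W^2|X|^2)$. This is $|h|\,o_P(n)$, because $Z=o_P(n)$, $|h|W^2=O_P(n^{-1/24})$ and $|X|^2=O_P(n)$. Consequently
\[
\Big(\frac1n\sum_{k,\ell<n}v_kv_\ell^\top\ip{B^kX}{B^\ell X}+o_P(1)\Big)\sqrt n\,h=\frac1{\sqrt n}\sum_{k<n}v_k\ip{e}{B^kX}+\frac1{\sqrt n}\sum_{k<n}v_k\ip{R}{B^kX}.
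\]
The matrix on the left converges to $\sigma^{*2}M^*$ by Lemma \ref{lem}(i). The last term tends to $0$ in $L^1$ by Proposition \ref{prop2}. Put $D_t=\sum_{k\ge1}v_kX_{t-k}$. The first term on the right differs from $n^{-1/2}\sum_{t=1}^ne_tD_t$ by $n^{-1/2}\sum_{t=1}^ne_t\sum_{k\ge t}v_kX_{t-k}$. This is a sum of martingale differences, with mean square at most $Cn^{-1}\sum_{t=1}^n(\sum_{k\ge t}|v_k|)^2\to0$. Since $n^{-1/2}\sum_{t=1}^ne_tD_t$ is bounded in $L^2$, we conclude that
\begin{equation}\label{lingam}
\sqrt n\,(\hg-\gamma^*)=(\sigma^{*2}M^*)^{-1}\,\frac1{\sqrt n}\sum_{t=1}^ne_tD_t+o_P(1).
\end{equation}

\medskip\noindent\textbf{4. The limit law.}
The vector $D_t$ is a centered function of $(\varepsilon_s)_{s<t}$, and $\E[D_tD_t^\top]=\sigma^{*2}M^*$. So $(e_tD_t)$ is a stationary ergodic sequence of martingale differences with covariance $\sigma^{*4}M^*$. The martingale central limit theorem and \eqref{lingam} give the limit law of $\hg$.

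If $\mu_4<\infty$, the same theorem applies to the pair $(e_tD_t,\ e_t^2-\sigma^{*2})$. The second component has variance $\sigma^{*4}(\mu_4-1)$, and its covariance with the first is $\E[e_0^3]\,\E[D_0]=0$. The joint limit follows from \eqref{linsig} and \eqref{lingam}.
\end{proof}

\subsection{Proof of an auxiliary lemma}

\begin{lem}\label{lem}
Let $b=(b_k)_{k\ge0}$ and $b'=(b'_k)_{k\ge0}$ be absolutely summable real sequences.
\begin{itemize}
\item[(i)] Almost surely,
\[
\frac1n\sum_{k,\ell\ge0}b_kb'_\ell\,\ip{B^kX}{B^\ell X}\longrightarrow\sum_{k,\ell\ge0}b_kb'_\ell\,r_X(k-\ell).
\]
The convergence is uniform for $b,b'$ in any bounded subset of $\ell^1$ on which $\sum_{k>K}|b_k|\to0$ uniformly as $K\to\infty$.
\item[(ii)] If $b\ne0$, then $\sum_{k,\ell}b_kb_\ell\,r_X(k-\ell)=\E\big[(\sum_kb_kX_{-k})^2\big]>0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $g_n(k,\ell)=n^{-1}\ip{B^kX}{B^\ell X}$. By the ergodic theorem, almost surely $g_n(k,\ell)\to r_X(k-\ell)$ for all $k$ and $\ell$. This handles the terms with $k,\ell\le K$. Since $|g_n(k,\ell)|\le g_n(0,0)$ and $|r_X|\le r_X(0)$, the other terms contribute at most
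\[
\big(g_n(0,0)+r_X(0)\big)\sum_{\max(k,\ell)>K}|b_kb'_\ell|
\]
to the difference of the two sides. Let $n\to\infty$ and then $K\to\infty$.

(ii) Let $j$ be the first index with $b_j\ne0$. Then $\sum_kb_kX_{-k}$ is the sum of $b_je_{-j}$ and a function of $(\varepsilon_s)_{s<-j}$. Its variance is therefore at least $\sigma^{*2}b_j^2$.
\end{proof}

\end{document}
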